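# How Closely Can Finitely Many Water Heaters Track a Target? Sharp Limits for Wide Deadbands

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field methods steer the expected consumption of $M$ water heaters onto a target, but leave a squared error of order $1/M$. We determine how far its coefficient can be reduced, in a linear thermal model with bounded additive drains, a wide deadband and a long horizon. For deadband width $B$, drain variance $\sigma^2$ and constant standing loss, the coefficient per time step is asymptotically at least $\sigma^2/B$ without communication. It is asymptotically at least $4\sigma^2/B^2$ even if every heater's past consumption is public. Both constants are attained as $M\to\infty$, for targets bounded away from $0$ and $1$ that use a vanishing share of the thermal storage, over horizons up to a stretched exponential in $B$. One aggregate meter suffices to attain the second. We also obtain the constants when the heat loss coefficient is proportional to $\sigma^2/B^2$.

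## 1 Introduction

Water heaters can help balance a power grid because their consumption can be moved in time. The value of this service depends on how precisely the population follows the requested profile. An operator can seek precision through better optimisation, individual programming of the devices, or metering, and needs to know what each can deliver.

Marin Moreno, Brégère, Gaillard and Oudjane (2023) minimise the expected squared tracking error of $M$ heaters that share one randomized policy. They pass to the mean field limit and solve the resulting problem with a mirror descent algorithm, MD-MFC. As next steps they suggest faster optimisation, real-time schemes and partially observed states.

Faster optimisation only removes bias, whereas a finite population also fluctuates. Our goal is to find the least possible fluctuation when temperatures remain private, with and without real-time observation of consumption.

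**Contributions.** We work in an additive-drain version of their model, described in Section 2. Let $B$ be the deadband width, in units of one step of heating. Let $\Sigma$ be the total drain variance over the horizon, and let $\gamma$ be the target. With constant standing loss, the results are as follows.

| Policies allowed | $M\times$ least total squared error |
|---|---|
| One common policy, as in MD-MFC | $\sum_n\gamma_n(1-\gamma_n)$ |
| Individual policies, no communication | $\Sigma/B$ |
| Individual policies, one aggregate meter | $4\Sigma/B^2$ |
| Individual policies, a meter on every heater | $4\Sigma/B^2$ |

The last three entries are leading terms as $B\to\infty$, for horizons much longer than $B^2$. As lower bounds they hold for every $M$ and every target (Theorem 3.1). They are attained when $M\to\infty$ first, under the restrictions on the target and horizon in Assumption 2 with $\beta=0$ (Theorem 3.3).

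In this regime individual programming gains a factor of order $B$. One meter gains another such factor, and further meters gain nothing at leading order. The main new tool is an inequality that bounds how much one observed bit can concentrate a density, in terms of the variance of that bit (Lemma A.2). Earlier work is discussed in Subsection 2.3.

## 2 Setting and model

### 2.1 Dynamics of one water heater

We measure temperature from the middle of the deadband $[-h,h]$, so $B=2h$. The unit is the rise caused by one step of heating. For $n=1,\dots,N$,

$$\theta_{n+1}=(1-a_n)\theta_n+m_n-w_n,\qquad \theta_1=0. \tag{1}$$

Here $m_n\in\{0,1\}$ is the operating state. The thermostat forces $m_n=1$ if $\theta_n<-h$ and $m_n=0$ if $\theta_n>h$. Otherwise $m_n$ is the value proposed by the heater's policy.

The variable $w_n$ collects the drain and the standing loss at mid-deadband. These variables are independent across times and heaters. Their law depends only on $n$, with mean $q_n$ and variance $\sigma_n^2$. We put $\Sigma=\sum_{n\le N}\sigma_n^2$.

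Equation (1) differs from the model of Marin Moreno et al. in three ways. Temperatures are not rounded, the effect of a drain does not depend on the temperature, and the proposal is made after reading $\theta_n$.

**Assumption 1.** For fixed $\eta\in(0,1/2)$, $d\ge1$ and $\kappa\ge0$,

$$w_n\in[0,d],\qquad q_n\le1-\eta,\qquad \sigma_n^2\ge\eta,\qquad a_n=\kappa\sigma_n^2/h^2 .$$

We let $h\to\infty$ with $N/h^2\to\infty$.

This covers time-varying drains when $\kappa=0$, and a constant loss coefficient of order $h^{-2}$ when $\sigma_n$ is constant. Note that $\Sigma$ is of order $N$. Constants in $O(\cdot)$ depend only on the fixed parameters unless we say otherwise.

### 2.2 Optimisation problem

Let $\bar m_n=M^{-1}\sum_{i\le M}m_n^i$. We minimise

$$\mathbb E\sum_{n=1}^N(\bar m_n-\gamma_n)^2 .$$

Every heater knows its own history, and hence its past drains. We consider four increasing classes of policies and denote the infima as follows.

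- $\mathcal E^{\rm com}$: all heaters run the same policy, with independent coins.
- $\mathcal E^{\rm ind}$: each heater has its own policy. All may use a shared random seed $S$, independent of the drains, which includes any private coins.
- $\mathcal E^{\rm agg}$: at time $n$ the heaters also know $\bar m_1,\dots,\bar m_{n-1}$.
- $\mathcal E^{\rm all}$: at time $n$ they know $m_k^i$ for all $i$ and all $k<n$.

If the expected consumption equals $\gamma$, the mean temperature is given by $\bar\theta_1=0$ and $\bar\theta_{n+1}=(1-a_n)\bar\theta_n+\gamma_n-q_n$. Only the upper bounds need the next assumption.

**Assumption 2.** For a fixed $\beta\in[0,1)$,

$$\gamma_n\in[\eta,1-\eta],\qquad \max_n|\bar\theta_n|\le(\beta+o(1))h,\qquad N\le\exp(h^{1/10}).$$

Thus $\beta$ is the share of the storage that the target uses. The case $\beta=0$ allows deviations $\gamma_n-q_n$ of order one whose partial sums are $o(h)$.

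**Proposition 2.1.** Under Assumptions 1 and 2, for large $h$ and all $M\ge2$,

$$0\le\sum_n\gamma_n(1-\gamma_n)-M\mathcal E^{\rm com}\le\frac{N}{4(M-1)} .$$

*Proof.* Under a common policy with $\mathbb Em_n=y_n$, the error at time $n$ is $(y_n-\gamma_n)^2+y_n(1-y_n)/M$. Minimising over real $y_n$ gives the right inequality. Lemma B.1 attains $y=\gamma$, which gives the left one. ∎

No improvement in the optimisation of a common policy can go below this floor.

### 2.3 Literature discussion

**Load control.** Stochastic thermostat models go back to Malhamé and Chong (1985). Callaway (2009) applies minimum variance control to aggregate measurements. Hao et al. (2015) dispatch loads by temperature priority, a rule that we use as a subroutine. Chen, Bušić and Meyn (2015) compute the covariance of order $1/M$ for a given common randomized policy and build Kalman filters from it. We know of no earlier sharp lower bound on the fluctuation over all policies that keep temperatures private.

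**Mean field teams.** Examples in which asymmetric policies beat symmetric ones appear in Arabneydi and Mahajan (2020), Bayraktar and Kara (2023), and Sanjari, Saldi and Yüksel (2024). The last two papers also prove near optimality of symmetric policies in large populations. Jackson and Lacker (2023) bound the gap between distributed and centralised control of diffusions. Our question concerns the coefficient of the vanishing error and its dependence on information.

**Event-triggered control.** Our policies imitate reflection, familiar from singular control (Karatzas, 1983), and threshold resetting (Åström and Bernhardsson, 2002; Guo and Kostina, 2019). Rearrangement of conditional laws was used to prove optimality of threshold rules by Hajek, Mitzel and Yang (2008) and by Lipsa and Martins (2011), and we borrow that idea.

In those problems one pays for each transmission. Here a bit is observed at every step and costs only its conditional variance. A balanced bit therefore costs $1/4$, half the probability of its rarer value. Lemma A.2 is what shows that this discount does not help.

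## 3 Main results: limits of tracking

Let $\phi$ be the solution of

$$\phi''(x)-2\kappa x\,\phi'(x)=1,\qquad \phi(0)=\phi'(0)=0. \tag{2}$$

It is an even entire function with nonnegative Taylor coefficients, as the recursion for those coefficients shows. For $\kappa=0$ we have $\phi(x)=x^2/2$, which gives the table in Section 1.

### 3.1 Lower bounds

**Theorem 3.1.** Under Assumption 1, for every $M\ge1$ and every target,

$$M\mathcal E^{\rm ind}\ge(1-\varepsilon)\frac{\Sigma}{2h\,\phi'(1)},\qquad M\mathcal E^{\rm all}\ge(1-\varepsilon)\frac{\Sigma}{2h^2\phi(1)},$$

where $\varepsilon=O(h^{-1/5}+h^2/N)$.

The theorem follows from a statement about one heater, proved in Appendix A.

**Proposition 3.2.** Under Assumption 1, let each $m_n$ be a function of $w_1,\dots,w_{n-1}$ that obeys the thermostat. With $\varepsilon$ as above,

$$\sum_n\operatorname{Var}(m_n)\ge(1-\varepsilon)\frac{\Sigma}{2h\,\phi'(1)}, \tag{3}$$

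$$\sum_n\mathbb E\operatorname{Var}(m_n\mid m_1,\dots,m_{n-1})\ge(1-\varepsilon)\frac{\Sigma}{2h^2\phi(1)} . \tag{4}$$

*Proof of Theorem 3.1.* It suffices to treat each fixed value of the seed. Without communication the heaters are then independent. The error at time $n$ is at least $M^{-2}\sum_i\operatorname{Var}(m_n^i)$, and (3) applies.

With individual meters, let $\mathbf m_{<n}$ be the array of all past operating states. The event that this array takes a given value is an intersection of $M$ events, each involving the drains $w^i$ of one heater. This is the rectangle property of communication protocols. Given $\mathbf m_{<n}$, the $w^i$ therefore remain independent, and $m_n^i$ is a function of $w^i$. Hence

$$\mathbb E(\bar m_n-\gamma_n)^2\ge\frac1{M^2}\sum_i\mathbb E\operatorname{Var}(m^i_n\mid\mathbf m_{<n})\ge\frac1{M^2}\sum_i\mathbb E\operatorname{Var}\big(m^i_n\mid\mathbf m_{<n},(w^j)_{j\ne i}\big).$$

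Now fix $(w^j)_{j\neq i}$. By induction on time, $\mathbf m_{<n}$ is a function of $m^i_1,\dots,m^i_{n-1}$, and $m_n^i$ is a function of $w^i_1,\dots,w^i_{n-1}$. So (4) applies to heater $i$. ∎

### 3.2 Building matching policies

**Theorem 3.3.** Under Assumptions 1 and 2, as $h\to\infty$,

$$\limsup_{M\to\infty}M\mathcal E^{\rm ind}\le\frac{(1+o(1))\,\Sigma}{2h\,\phi'(1-\beta)},\qquad \limsup_{M\to\infty}M\mathcal E^{\rm agg}\le\frac{(1+o(1))\,\Sigma}{2h^2\phi(1-\beta)} .$$

Since $\mathcal E^{\rm all}\le\mathcal E^{\rm agg}$, Theorem 3.1 is sharp including its constants when $\beta=0$. It is sharp up to constant factors for every $\beta<1$.

In the construction each heater follows a preassigned timetable and departs from it only to correct its temperature. Without a meter, every step of a correction adds variance, so corrections are kept small. With a meter only the first step is a surprise, so the heater waits and then returns to the centre.

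**Proposition 3.4.** Under Assumptions 1 and 2, fix $\ell\in(0,1-\beta)$. For large $h$ there are two schemes. Each consists of a random type $\tau$ with finitely many values and a one-heater policy for each type. Both satisfy $\mathbb Em_n=\gamma_n$ for all $n$, and

$$\text{(I)}\qquad\sum_n\mathbb E\operatorname{Var}(m_n\mid\tau)\le\frac{(1+o(1))\,\Sigma}{2h\,\phi'(\ell)},$$

$$\text{(II)}\qquad\sum_n\mathbb E\operatorname{Var}(m_n-m_{n^-}\mid\tau)\le\frac{(1+o(1))\,\Sigma}{2h^2\phi(\ell)} .$$

Here the indices $n^-\in\{0,\dots,n-1\}$ are deterministic, and $m_0=0$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.3.* Here $h$ and $N$ are fixed while $M\to\infty$, and constants may depend on them. At the end we let $h\to\infty$ and then $\ell\uparrow1-\beta$.

Assign the types of scheme I to the heaters in the prescribed proportions, up to rounding, and use independent coins. The bias of $\bar m_n$ is $O(1/M)$. The total error is therefore $M^{-1}\sum_n\mathbb E\operatorname{Var}(m_n\mid\tau)+O(M^{-2})$, which proves the first bound.

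For the second bound, set aside a reserve of $M'=\lfloor M^{2/3}\rfloor$ heaters. The others run scheme II in the same way and ignore the meter. Let $X_n$ be the sum of $m_n^i-\gamma_n$ over these other heaters, with $X_0=0$. Then $\mathbb EX_n=O(1)$ and

$$\mathbb E(X_n-X_{n^-})^2\le M\,\mathbb E\operatorname{Var}(m_n-m_{n^-}\mid\tau)+O(1). \tag{5}$$

The reserve runs the causal rule of Lemma B.1 with target $\gamma_n+\lambda_n$. We define recursively $\hat X_0=0$ and

$$\lambda_n=-\hat X_{n^-}/M'\ \text{ clipped to }[-1/N,1/N],\qquad \hat X_n=M(\bar m_n-\gamma_n)-M'\lambda_n .$$

Thus $\lambda_n$ uses only past aggregate readings. Moreover $\hat X_n=X_n+D_n$, where $D_n$ is the sum of $m_n^i-\gamma_n-\lambda_n$ over the reserve and $D_0=0$.

There are at most $(M+1)^N$ possible sequences $\lambda$. For each fixed sequence, run the reserve with the same drains and coins. Its heaters are then independent with mean consumption $\gamma+\lambda$. The actual run is one of these runs, so Hoeffding's inequality gives

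$$\mathbb P(|D_n|>t)\le2(M+1)^Ne^{-2t^2/M'} .$$

Hence $\mathbb ED_n^2=O(M'\log M)=o(M)$. This tail bound and Hoeffding's inequality for $X_n$ also show that clipping has probability $O(e^{-cM^{1/3}})$ for some $c>0$. When there is no clipping,

$$M(\bar m_n-\gamma_n)=(X_n-X_{n^-})+(D_n-D_{n^-}).$$

The claim follows from (5) and the Cauchy–Schwarz inequality. ∎

If temperatures were public, $X_n$ would be known before step $n$. The same reserve would then cancel it, leaving an error $o(1/M)$. The floor in Theorem 3.1 is thus a cost of keeping temperatures private.

## 4 Future work

The sharp constants for $\beta>0$ remain open, as do those for temperature-dependent drains. Our timetables switch often, and we have not priced switching. The results are also asymptotic. The simulations of Marin Moreno et al. correspond to $B\approx10$, where our error terms give no numerical guarantee.

## Appendix A. Missing proofs: lower bounds

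Put $r=h^{3/4}$ and $H=h+2h^{4/5}$. Let $\chi\sim\mathcal N(0,r^2)$ be independent of everything else. We call a quantity *negligible* if it is smaller than every power of $1/h$, uniformly in $n$ and in the policy.

**Lemma A.1.** Under any policy, $\theta_n\le h+1$, and $\mathbb P(\theta_n<-h-x)=O(e^{-cx})$ for $x\geq0$, where $c>0$ is a constant.

*Proof.* The first claim follows by induction from the thermostat rule. If $\theta_n<-h$, then $\theta_{n+1}\ge\theta_n+1-w_n$. Otherwise $\theta_{n+1}\ge-h-d$. For $c=\eta/(2d^2)$ we have $\mathbb Ee^{c(w_n-1)}\le1-c\eta/2$. So $u_n=\mathbb Ee^{-c(\theta_n+h)}$ satisfies $u_{n+1}\le(1-c\eta/2)u_n+e^{cd}$ and is bounded. Markov's inequality concludes. ∎

### A.1 Proof of inequality (3)

We use a measure of spread that the drains increase, and that the control can decrease by at most a multiple of $\operatorname{Var}(m_n)$.

**The potential.** Let $\rho$ be the probability density proportional to $e^{-\kappa x^2}$ on $[-1,1]$, and let $Q$ be its quantile function. On $[0,1]$ define

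$$I=\rho\circ Q,\qquad J=\phi'\circ Q,\qquad \psi(p)=\int_p^1J .$$

The function $J$ is increasing and odd about $1/2$. It is convex on $[1/2,1]$, because $J'=\phi''(Q)/I$ is nondecreasing there. Hence $|J(p)|\le\phi'(1)|2p-1|$, and so $0\le\psi(p)\le\phi'(1)p(1-p)$.

For an integrable $X$ with distribution function $F$, set

$$\Psi(X)=\int_{\mathbb R}\psi(F(x))\,dx=\int_0^1F^{-1}J=\max_U\mathbb E[XJ(U)] .$$

The maximum runs over couplings of $X$ with a uniform variable $U$ on $[0,1]$. This is a distortion functional (Denneberg, 1994).

The last formula shows that $\Psi$ is subadditive and positively homogeneous. It is unchanged by translation or a change of sign, and it does not decrease when an independent variable is added. For binary $m$, the first formula gives $\Psi(m)\le\phi'(1)\operatorname{Var}(m)$.

Let $X_n=\theta_n+\chi$. Since $X_n-w_n=X_{n+1}+a_n\theta_n-m_n$,

$$\phi'(1)\operatorname{Var}(m_n)\ge\Psi(X_n-w_n)-a_n\Psi(X_n)-\Psi(X_{n+1}). \tag{6}$$

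**The effect of a drain.** Let $F$ and $f$ be the distribution function and density of $X_n$. Gaussian smoothing gives $\|f^{(k)}\|_1=O(r^{-k})$ and $\|f^{(k)}\|_\infty=O(r^{-k-1})$.

Put $\tilde F(x)=\mathbb EF(x+w_n-q_n)$. By Taylor's formula,

$$\|\tilde F-F-\tfrac12\sigma_n^2f'\|_1=O(r^{-2}),\qquad \|\tilde F-F\|_2^2=O(r^{-3}).$$

As $\psi'=-J$ and $\psi''$ is bounded, an integration by parts gives

$$\Psi(X_n-w_n)=\Psi(X_n)+\frac{\sigma_n^2}2\int J'(F)f^2+O(r^{-2}). \tag{7}$$

**Comparison with $\rho$.** The function $\Lambda=\frac12J'I^2+\kappa\psi$ is constant. Indeed, in the variable $x=Q(p)$ it equals

$$\tfrac12\phi''(x)\rho(x)+\kappa\int_x^1\phi'\rho,$$

whose derivative is $\frac\rho2(\phi''-2\kappa x\phi')'=0$.

Put $b=\int_0^1J'I=\int\phi''\rho$. Integrating the last display over $[-1,1]$ and using (2), we get

$$2\Lambda=\frac b2+\kappa\int x\phi'\rho=b-\frac12 .$$

On $[-H,H]$ we use $f^2\ge2fI(F)/h-I(F)^2/h^2$. Outside this interval, the integrals of $f$ and $\psi(F)$ are negligible by Lemma A.1. Up to a negligible term,

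$$\frac{\sigma_n^2}2\int J'(F)f^2-a_n\Psi(X_n)\ge\frac{\sigma_n^2}{h}\Big(b-\frac{2H\Lambda}h\Big)=\frac{\sigma_n^2}{2h}-O(h^{-6/5}).$$

Combine this with (6) and (7) and sum over $n$. Since $0\le\Psi(X_n)=O(h)$,

$$\phi'(1)\sum_n\operatorname{Var}(m_n)\ge\frac\Sigma{2h}-O(Nh^{-6/5}+h).\qquad∎$$

### A.2 The splitting inequality

For integrable $f\ge0$ with bounded support, let $f^*$ be its symmetric decreasing rearrangement. Write $|E|$ for the Lebesgue measure of a set $E$. Define

$$A(\lambda)=\int_0^\lambda\phi\Big(\frac u{2h}\Big)du,\qquad \Phi(f)=\int f^*(x)\,\phi\Big(\frac xh\Big)dx=\int_0^\infty A(|\{f>t\}|)\,dt .$$

The functional $\Phi$ is positively homogeneous and translation invariant. If $f$ and $g$ vanish outside $[-2h,2h]$, the last formula gives

$$|\Phi(f)-\Phi(g)|\le\phi(2)\|f-g\|_1. \tag{8}$$

**Lemma A.2.** Let $f_0,f_1\ge0$ vanish outside $[-H,H]$ and have integrals $p_0,p_1$ with $p_0+p_1=1$. Then

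$$\Phi(f_0+f_1)\le\Phi(f_0)+\Phi(f_1)+\phi(H/h)\,p_0p_1 .$$

*Proof.* Put $C=\phi(H/h)$. For $j\ge2$ and $t\in[0,1]$,

$$1-t^j-(1-t)^j\le jt(1-t).$$

Indeed, if $j$ coins of bias $t$ placed on a circle do not all agree, some head is followed by a tail.

The function $A$ is a nonnegative combination of powers $\lambda^j$ with $j\geq3$. So for $\lambda_0,\lambda_1\geq0$ with $0<\lambda=\lambda_0+\lambda_1\le2H$,

$$A(\lambda)-A(\lambda_0)-A(\lambda_1)\le A'(\lambda)\frac{\lambda_0\lambda_1}\lambda\le C\,(p_1^2\lambda_0+p_0^2\lambda_1). \tag{9}$$

The second step uses $A'(\lambda)\le C$ and Cauchy–Schwarz.

By Ryff (1970), there are measure preserving maps $\omega_i:[-H,H]\to[0,2H]$ with $f_i=f_i^*(\omega_i/2)$ almost everywhere. Put $v_i=\phi(\omega_i/2h)$. Then $\int f_iv_i=\Phi(f_i)$. Since $\phi$ increases on $[0,\infty)$, we also have $\int_Ev_i\ge A(|E|)$ for every measurable $E\subseteq[-H,H]$.

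Let $v=\min(v_0+Cp_1^2,\ v_1+Cp_0^2)$. Split $E$ into $E_0$ and $E_1$ according to which term attains the minimum. By (9),

$$\int_Ev\ge A(|E_0|)+A(|E_1|)+C\big(p_1^2|E_0|+p_0^2|E_1|\big)\ge A(|E|).$$

Applying this to the level sets of $f_0+f_1$ gives

$$\Phi(f_0+f_1)\le\int(f_0+f_1)v\le\Phi(f_0)+\Phi(f_1)+C(p_0p_1^2+p_1p_0^2).\qquad∎$$

### A.3 Proof of inequality (4)

Let $\hat\theta_n=\max(\theta_n,-h-h^{4/5})$. Let $\hat\chi$ be independent of the drains, with the law of $\chi$ conditioned on $|\chi|\le h^{4/5}$. In this subsection $X_n=\hat\theta_n+\hat\chi$, which lies in $[-H,H]$.

Put $\mathcal G_n=\sigma(m_1,\dots,m_{n-1})$. Write $\Phi(X\mid\mathcal G)$ for the expectation of $\Phi$ applied to the conditional density of $X$ given $\mathcal G$.

**Observation.** Lemma A.2, applied on each atom of $\mathcal G_n$, gives

$$\Phi(X_n\mid\mathcal G_{n+1})\ge\Phi(X_n\mid\mathcal G_n)-\phi(H/h)\,\mathbb E\operatorname{Var}(m_n\mid\mathcal G_n). \tag{10}$$

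**Replacing the drain.** Outside an event of negligible probability,

$$X_{n+1}=(1-a_n)\hat\theta_n+(m_n-q_n)+[\hat\chi+q_n-w_n].$$

The bracket is independent of $(\hat\theta_n,\mathcal G_{n+1})$. Let $\nu$ be an independent centred uniform variable with variance $\sigma_n^2+(1-(1-a_n)^2)r^2$. This variance is $O(1)$.

Both the bracket and $(1-a_n)\hat\chi+\nu$ are within $O(r^{-3})$ of $\mathcal N(0,r^2+\sigma_n^2)$ in total variation. To see this, first replace $\hat\chi$ by $\chi$, at negligible cost. Then note that for a Gaussian density $g$ with standard deviation of order $r$, and a centred $\xi$ with $\mathbb E|\xi|^3=O(1)$,

$$\big\|\mathbb Eg(\cdot-\xi)-g-\tfrac12\mathbb E\xi^2\,g''\big\|_1=O(r^{-3}).$$

So $\xi$ may be replaced by a Gaussian of equal variance, at cost $O(r^{-3})$.

The shift $m_n-q_n$ is $\mathcal G_{n+1}$-measurable. By (8) and translation invariance,

$$\Phi(X_{n+1}\mid\mathcal G_{n+1})\ge\Phi\big((1-a_n)X_n+\nu\mid\mathcal G_{n+1}\big)-O(r^{-3}). \tag{11}$$

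**Growth.** Work on an atom of $\mathcal G_{n+1}$. Let $Y$, independent of $\nu$, have the rearranged density of $X_n$. Let $Y'$ have the rearranged density of $(1-a_n)X_n+\nu$.

Riesz's inequality states that $\int e\,(f*g)\le\int e^*(f^**g^*)$ for nonnegative integrable functions (Lieb and Loss, 2001, Theorem 3.7). Take for $e$ the indicator of a set of measure $2t$, and maximise over such sets. This gives

$$\mathbb P(|Y'|\le t)\le\mathbb P(|(1-a_n)Y+\nu|\le t)\qquad\text{for all }t>0.$$

Using Taylor's formula, $\phi''\geq0$ and $\mathbb E\nu^2\ge\sigma_n^2$, we obtain

$$\mathbb E\phi\Big(\frac{Y'}h\Big)\ge\mathbb E\phi\Big(\frac{(1-a_n)Y+\nu}h\Big)\ge\mathbb E\phi\Big(\frac Yh\Big)+\frac{\sigma_n^2}{2h^2}\,\mathbb E\Big[\phi''\Big(\frac Yh\Big)-2\kappa\frac Yh\phi'\Big(\frac Yh\Big)\Big]-O(h^{-3}).$$

The last expectation equals $1$ by (2). Average over atoms, combine with (10) and (11), and sum over $n$. Since $0\le\Phi(X_n\mid\mathcal G_n)\le\phi(2)$,

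$$\phi(H/h)\sum_n\mathbb E\operatorname{Var}(m_n\mid\mathcal G_n)\ge\frac\Sigma{2h^2}-O(Nh^{-9/4}+1).$$

Finally, $\phi(H/h)=\phi(1)+O(h^{-1/5})$. ∎

## Appendix B. Missing proofs: matching policies

Assumptions 1 and 2 hold throughout, and $h$ is large.

### B.1 Exact tracking in expectation

**Lemma B.1.** If $|\gamma_n'-\gamma_n|\le1/N$ for all $n$, there is a randomized Markov policy with $\mathbb Em_n=\gamma_n'$ for all $n$. Its rule at time $n$ depends on $\gamma'$ only through $\gamma_1',\dots,\gamma_n'$.

*Proof.* Let $y$ be the $\gamma_n'$-quantile of $\theta_n$. Propose ON below $y$ and OFF above it, randomizing at $y$ so that ON has probability $\gamma_n'$. We show by induction that tracking is exact and that $V_n=\operatorname{Var}(\theta_n)$ is $O(h)$.

Exact tracking before time $n$ gives $|\mathbb E\theta_n-\bar\theta_n|\le1$. By Chebyshev's inequality, $\mathbb P(|\theta_n|>h)=O(1/h)$. Since $\gamma'_n\in[\eta/2,1-\eta/2]$, we get $|y|\le h$, so the thermostat agrees with the proposal. Moreover,

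$$-\operatorname{Cov}(\theta_n,m_n)=\mathbb E(y-\theta_n)(m_n-\gamma_n')\ge\tfrac\eta2\,\mathbb E|\theta_n-y| .$$

Lemma A.1 gives $V_n\le\mathbb E(\theta_n-y)^2\le3h\,\mathbb E|\theta_n-y|+1$. Therefore

$$V_{n+1}\le\Big(1-\frac\eta{6h}\Big)V_n+d^2+1,$$

which closes the induction. ∎

### B.2 An ideal correction rule

Cut time into cycles of length $T=\lceil h^{7/4}\rceil$, starting at $n_j=jT+1$. Complete the last cycle by repeating the data of time $N$. With indices ranging over cycle $j$, put

$$\alpha_j=\prod_n(1-a_n),\qquad W_j=\frac1h\sum_n(q_n-w_n)\prod_{k>n}(1-a_k),\qquad t_j=\frac1{h^2}\sum_n\sigma_n^2 .$$

Note that $t_j$ is of order $h^{-1/4}$. Define a chain by

$$Y_0=0,\qquad Z_j=R_j(Y_j),\qquad Y_{j+1}=\alpha_jZ_j+W_j .$$

If $j$ is a multiple of $P=\lceil h^{1/3}\rceil$, then $R_j=0$. Otherwise $R_j$ is the projection onto $[-\ell,\ell]$ in scheme I, and $R_j(y)=y\mathbf 1_{|y|\le\ell}$ in scheme II. Sums over $j$ below run over $n_j\le N$.

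**Lemma B.2.** (a) In schemes I and II respectively,

$$\sum_j\mathbb E|Z_j-Y_j|\le\frac{(1+o(1))\Sigma}{2h^2\phi'(\ell)},\qquad \sum_j\mathbb P(Z_j\ne Y_j)\le\frac{(1+o(1))\Sigma}{2h^2\phi(\ell)} .$$

(b) For odd functions $g$ of total variation $O(1)$, we have $\mathbb Eg(Y_j)=o(1)$, uniformly in $g$ and $j$.

*Proof.* (a) Let $\tilde\phi$ be an even convex $C^3$ function that equals $\phi$ on $[-1,1]$ and has bounded second and third derivatives. We have

$$\alpha_j=1-\kappa t_j+O(t_j^2),\qquad \mathbb EW_j^2=t_j+O(t_j^2),\qquad \mathbb E|W_j|^3=O(t_j^{3/2}).$$

Taylor's formula and (2) give $\mathbb E\tilde\phi(Y_{j+1})-\mathbb E\phi(Z_j)=t_j/2+O(t_j^{3/2})$. By telescoping,

$$\sum_j\mathbb E[\tilde\phi(Y_j)-\phi(Z_j)]\le(1+o(1))\frac\Sigma{2h^2}.$$

Every bracket is nonnegative. If $P$ does not divide $j$, the bracket is at least $\phi'(\ell)|Z_j-Y_j|$ in scheme I, and at least $\phi(\ell)\mathbf 1_{Z_j\ne Y_j}$ in scheme II. The multiples of $P$ add $O(1+N/(PT))=o(N/h^2)$ to either sum in the statement.

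(b) The variable $Y_j$ depends on at most $P$ of the $W_k$. Fix all but one of them. We claim that $\{Y_j\le y\}$ is then a union of at most $2P+1$ intervals in the remaining variable $W_k$.

In scheme I, $Y_j$ is monotone in $W_k$. In scheme II, the chain is increasing and affine in $W_k$ until its next reset. Each choice of the time and side of a first reset before $j$ thus gives an interval on which $Y_j$ is constant. On the one remaining interval $Y_j$ is increasing. This proves the claim.

By the Berry–Esseen theorem, the distribution function of $W_k$ is uniformly within $O(T^{-1/2})$ of a centred Gaussian one. Replace the $W_k$ by these Gaussians one at a time. The distribution function of $Y_j$ changes by $O(P^2T^{-1/2})=o(1)$. The resulting law is symmetric, because every $R_j$ is odd. Integration by parts concludes. ∎

### B.3 Proof of Proposition 3.4

**Corrections.** Let $G=\lceil4/\eta\rceil+2$ and $L=\lceil h\rceil$. Cut the first $2LG$ steps of each cycle into $L$ pairs of rounds, each round having $G$ steps. Draw a position $\iota$ uniformly from $\{1,\dots,G\}$.

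The heater computes the chain of Subsection B.2 from its past drains. It also computes

$$z_1=0,\qquad z_{n+1}=(1-a_n)z_n+c_n+q_n-w_n,$$

where the corrections $c_n$ are defined as follows. If $Z_j=Y_j$, let $u_j=0$. Otherwise let $u_j$ be an integer in $[-L,L]$ nearest to $hZ_j-z_{n_j}$. In the $k$-th pair of rounds of cycle $j$, set

- $c_n=\mathbf 1\{u_j\ge L+1-k\}$ at position $\iota$ of the first round;
- $c_n=-\mathbf 1\{-u_j\ge L+1-k\}$ at position $\iota$ of the second round.

At all other times $c_n=0$. The corrections of cycle $j$ add up to $u_j$, and a correction that has started repeats until the last pair.

Put $n^-=n-2G$ if $n$ lies in a pair other than the first, and $n^-=0$ otherwise. With $c_0=0$, the sums over cycle $j$ satisfy

$$\sum_nc_n^2=|u_j|,\qquad\sum_n(c_n-c_{n^-})^2=\mathbf 1_{u_j\ne0}. \tag{12}$$

**The size of $z_n$.** Within each cycle, consider the partial sums of $q_n-w_n$ from the start of the cycle, discounted as in the recursion for $z$. Let $\Omega$ be the event that all of them have absolute value at most $h^{19/20}$. Hoeffding's inequality and the bound on $N$ give

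$$\mathbb P(\Omega^c)\le\delta:=\exp(-h^{1/8}).$$

On $\Omega$, both $|Y_j|$ and $|Z_j-Y_j|$ are at most $\ell+o(1)$. We claim that $e_j=z_{n_j}-hY_j$ is $O(1)$ on $\Omega$, uniformly in $j$, and argue by induction.

If $Z_j=Y_j$, then $e_{j+1}=\alpha_je_j$. Otherwise $|hZ_j-z_{n_j}|<L$, so $|z_{n_j}+u_j-hZ_j|\le1/2$. There are at most $L$ unit corrections, each made within $O(h)$ steps of $n_j$. This delay changes the weight of each by $O(1/h)$. Hence

$$z_{n_{j+1}}=\alpha_j(z_{n_j}+u_j)+hW_j+O(1),$$

and $e_{j+1}=O(1)$ with a constant that does not depend on $e_j$. This proves the claim. In particular,

$$u_j=h(Z_j-Y_j)+O(1)\quad\text{on }\Omega. \tag{13}$$

Let $n$ lie in cycle $j$, after $k\le L$ complete pairs. The corrections made so far in this cycle add up to $\operatorname{sgn}(u_j)(|u_j|-L+k)_+$, within $1$. All discount factors in a cycle are $1-o(1)$. So on $\Omega$ we have $z_n/h=g(Y_j)+o(1)$, where

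$$g(y)=y+\operatorname{sgn}(v)\Big(|v|-\frac{L-k}h\Big)_+,\qquad v=R_j(y)-y,$$

for $|y|\le1$, and $g=0$ elsewhere.

This function is odd and has total variation $O(1)$. For $|y|\le1$ it lies between $y$ and $R_j(y)$. Using Lemma B.2(b), and the bound $|z_n|\le(d+1)N$ off $\Omega$, we conclude that uniformly in $n\le N$,

$$|z_n|\le(\ell+o(1))h\ \text{ on }\Omega,\qquad \mathbb Ez_n=o(h). \tag{14}$$

**The timetable.** Put $b_n=\gamma_n-\mathbb Ec_n$. Since $|\mathbb Ec_n|\le1/G$, we have $b_n\in[\eta/2,1-\eta/2]$. We need a timetable with mean $b_n$ that leaves room for the corrections.

Index the steps of a round by $1,\dots,G$. Let $\epsilon=0$ in the first round of a pair and $\epsilon=1$ in the second, and put $\Delta_k=b_k-\epsilon$. Define $b^\iota_\iota=\epsilon$ and, for $k\ne\iota$,

$$b_k^\iota=b_k+x_{\iota k},\qquad x_{\iota k}=\frac{\Delta_\iota+\Delta_k}{G-2}-\frac{\Delta_1+\dots+\Delta_G}{(G-1)(G-2)} .$$

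Outside the rounds let $b_n^\iota=b_n$.

The $\Delta_k$ share a sign, so $|x_{\iota k}|\le2/(G-2)\le\eta/2$ and $b_k^\iota\in[0,1]$. The array $x$ is symmetric, and $\sum_{k\ne\iota}x_{\iota k}=\Delta_\iota$. It follows that $b^\iota$ and $b$ have the same sum over each round, and that the average of $b_n^\iota$ over $\iota$ is $b_n$.

We round by systematic sampling (Madow, 1949). With an independent $U$ uniform on $[0,1)$, let

$$s_n=\Big\lfloor U+\sum_{k\le n}b_k^\iota\Big\rfloor-\Big\lfloor U+\sum_{k<n}b_k^\iota\Big\rfloor .$$

Then $s_n\in\{0,1\}$ and $\mathbb Es_n=b_n$. We have $s_n=\epsilon$ at position $\iota$ of each round. The partial sums of $s_n-b_n$ are bounded by $G+1$ in absolute value.

The type is $\tau=(\iota,s_1,\dots,s_N)$. The heater proposes $\tilde m_n=s_n+c_n$, which is binary and has mean $\gamma_n$.

**The thermostat.** If all proposals were accepted, linearity and summation by parts would give

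$$\theta_n=\bar\theta_n+z_n-\mathbb Ez_n+O(1).$$

By (14) and $\beta+\ell<1$, this path stays in the deadband on $\Omega$. Thus $m=\tilde m$ on $\Omega$.

Since $s$ is determined by $\tau$, equation (12) yields

$$\sum_n\mathbb E\operatorname{Var}(m_n\mid\tau)\le\sum_j\mathbb E|u_j|+O(N\delta),$$

$$\sum_n\mathbb E\operatorname{Var}(m_n-m_{n^-}\mid\tau)\le\sum_j\mathbb P(Z_j\ne Y_j)+O(N\delta).$$

By (13), $\sum_j\mathbb E|u_j|\le h\sum_j\mathbb E|Z_j-Y_j|+O(N/T)$, and $N/T=o(N/h)$. Lemma B.2(a) now gives (I) and (II).

**Removing the bias.** So far $y_n=\mathbb Em_n$ is only known to be within $\delta$ of $\gamma_n$. Scale the probabilities of the existing types by $1-\sqrt\delta$, and add one type of probability $\sqrt\delta$. It runs the policy of Lemma B.1 with target

$$\gamma'=\gamma+\frac{1-\sqrt\delta}{\sqrt\delta}(\gamma-y).$$

This is allowed because $|\gamma'_n-\gamma_n|\le\sqrt\delta\le1/N$. The mixture has mean exactly $\gamma$. The sums in (I) and (II) grow by at most $N\sqrt\delta$, which is negligible. ∎
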